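# A short proof of corrected optimality conditions for MPECs in terms of directional upper convexificators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gadhi and Ohda stated that a local solution of a mathematical program with equilibrium constraints is generalized alternatively stationary under an Abadie-type condition, local star-shapedness of the feasible set, and certain compactness and closedness assumptions. We show by an example in the plane that this theorem is false as printed. We then prove its conclusion, by a single nearest-point argument, when the Abadie-type condition is replaced by one of Zangwill type. The compactness and closedness assumptions are kept, and star-shapedness is dropped. The corrected theorem covers every case in which the faulty step of the published proof is valid. The accompanying sufficiency theorem, under directional generalized convexity, is proved with its hypotheses unchanged.

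**Mathematics Subject Classification.** 90C30, 90C33, 90C46, 49J52.

*Keywords.* Directional upper convexificators, equilibrium constraints, regularity conditions, optimality conditions, counterexample.

## 1. Introduction

This note concerns the problem

$$(MPEC):\ \begin{cases}\text{Minimize } f(x)\\ \text{s.t. }\begin{cases} g(x)\le 0,\ h(x)=0,\\ G(x)\ge 0,\ H(x)\ge 0,\ G(x)^\top H(x)=0,\end{cases}\end{cases}$$

whose data $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb R^l$ are lower semicontinuous and may be discontinuous.

For smooth data, Flegel and Kanzow [4] obtained first-order conditions under an Abadie-type qualification. In [14], Ye studied several other qualifications, including one modelled on that of Zangwill [15]. In [1], Ardali *et al.* treated nonsmooth data by means of convexificators. To handle discontinuous functions, Dempe and Pilecka [2] introduced directional convexificators, which bound a Dini derivative only along directions of continuity. These have since been applied to equilibrium constraints [6, 13], bilevel programs [3] and switching constraints [7].

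Our subject is the main result of Gadhi and Ohda, Theorem 3.9 of [6]. *That theorem cannot be proved at its printed strength, because it is false.* Its proof asserts that, if the feasible set $\Omega$ is locally star-shaped at $\bar x$, then

$$T(\Omega,\bar x)\cap\mathcal D=\operatorname{cl}\big(W(\Omega,\bar x)\cap\mathcal D\big),\tag{1}$$

where $T$, $W$ and $\mathcal D$ are the cones of tangent, weak feasible and continuity directions. Star-shapedness does give $T=\operatorname{cl}W$, but closure does not commute with intersection. In Example 3.9 below, all the printed hypotheses hold, and both (1) and the conclusion fail.

We therefore prove a corrected statement, Theorem 3.6. Its hypotheses follow from the printed ones together with (1), so it contains everything that the published argument establishes. Proposition 3.11 shows that, when $\Omega$ is locally star-shaped and $\mathcal D$ is closed, our regularity condition is also necessary for the underlying multiplier inclusion to hold for all admissible objectives.

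The argument in [6] combines a primal optimality condition ([6], Prop. 3.8), a description of the contingent cone due to Kabgani and Soleimani-damaneh [11], and a theorem of the alternative from [5]. The proof of Theorem 3.6 invokes none of these. It takes the point of least norm in one convex set and shows by one estimate that this point is zero. The device is classical: it is the usual proof of the separation theorem [10] and a known proof of Farkas' lemma [12]. Harder [9] used least-norm elements in a different way to obtain M-stationarity for smooth problems. We claim no novelty for the device or for the idea of a Zangwill-type condition. We know of no earlier counterexample to the theorem of [6], and we make no assertion about the results of [3, 7, 13].

Section 2 collects the definitions. Section 3 contains the corrected theorem and the counterexample, Section 4 treats sufficiency, and Section 5 concludes.

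## 2. Preliminaries

For $S\subseteq\mathbb R^n$, we write $\operatorname{cl}S$ for its closure, $\operatorname{conv}S$ for its convex hull, and $\operatorname{pos}S$ for the set of finite nonnegative combinations of its elements. We put

$$S^-:=\{v\in\mathbb R^n:\langle y,v\rangle\le0\ \text{ for all } y\in S\}.$$

At $\bar x\in S$, the cone of weak feasible directions and the contingent cone are

$$W(S,\bar x):=\{v:\exists\, t_k\to0^+\text{ with }\bar x+t_kv\in S\text{ for all }k\},$$

$$T(S,\bar x):=\{v:\exists\, t_k\to0^+,\ \exists\, v_k\to v\text{ with }\bar x+t_kv_k\in S\text{ for all }k\}.$$

The regular normal cone is the closed convex cone $N_S(\bar x):=T(S,\bar x)^-$.

**Definition 2.1.** The set $S$ is *locally star-shaped* at $\bar x\in S$ if, for each $x\in S$, the point $\bar x+t(x-\bar x)$ lies in $S$ for all sufficiently small $t>0$.

The lower and upper Dini derivatives of $\varphi:\mathbb R^n\to\mathbb R$ are

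$$\varphi^-(\bar x,d):=\liminf_{t\to0^+}\frac{\varphi(\bar x+td)-\varphi(\bar x)}t,\qquad \varphi^+(\bar x,d):=\limsup_{t\to0^+}\frac{\varphi(\bar x+td)-\varphi(\bar x)}t.$$

**Definition 2.2.** [2] We call $d$ a *continuity direction* of $\varphi$ at $\bar x$ if $\varphi(\bar x+td)\to\varphi(\bar x)$ as $t\to0^+$.

**Definition 2.3.** [2, 6] Let $\mathcal D$ be a cone of continuity directions of $\varphi$ at $\bar x$. A nonempty closed set $\partial^u_{\mathcal D}\varphi(\bar x)\subseteq\mathbb R^n$ is a *directional upper convexificator* if

$$\varphi^-(\bar x,d)\le\sup_{\eta\in\partial^u_{\mathcal D}\varphi(\bar x)}\langle\eta,d\rangle\quad\text{for all }d\in\mathcal D.$$

If the inequality holds with $\varphi^+$ in place of $\varphi^-$, the convexificator is called *semi-regular* and is written $\partial^{us}_{\mathcal D}\varphi(\bar x)$. If this last inequality is an equality throughout $\mathcal D$, it is called *regular*.

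We use three elementary facts about $\mathbb R^n$. The convex hull of a compact set is compact. The sum of a compact set and a closed set is closed. A nonempty closed set has a point of least norm.

## 3. Necessary optimality conditions

Fix a point $\bar x$ of the feasible set $\Omega$ of $(MPEC)$. Put $I:=\{1,\dots,m\}$, $J:=\{1,\dots,p\}$ and $I(\bar x):=\{i\in I:g_i(\bar x)=0\}$, and split $\mathcal L:=\{1,\dots,l\}$ into

$$A:=\{i:G_i(\bar x)=0<H_i(\bar x)\},\quad B:=\{i:G_i(\bar x)=0=H_i(\bar x)\},\quad D:=\{i:G_i(\bar x)>0=H_i(\bar x)\}.$$

Given a partition $(B_1,B_2)$ of $B$, let $\Phi$ be the indexed family of functions

$$\begin{gathered}g_i\ (i\in I(\bar x)),\qquad \pm h_j\ (j\in J),\qquad -G_i\ (i\in A\cup B),\qquad -H_i\ (i\in D\cup B),\\ G_i\ (i\in A\cup B_2),\qquad H_i\ (i\in D\cup B_1).\end{gathered}\tag{2}$$

Let $\mathcal D$ be the cone of continuity directions at $\bar x$ common to $f$ and all members of $\Phi$. It does not depend on the partition. The next two assumptions are Assumptions 3.1–3.3 of [6].

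**Assumption 3.1.** *A compact directional upper semi-regular convexificator $\partial^{us}_{\mathcal D}f(\bar x)$ is given.*

**Assumption 3.2.** *A directional upper convexificator $\partial^u_{\mathcal D}\varphi(\bar x)$ is given for each $\varphi\in\Phi$.*

All statements refer to the given convexificators, whose choice is arbitrary, as in Remark 3.12 of [6]. We abbreviate

$$C_f:=\operatorname{conv}\partial^{us}_{\mathcal D}f(\bar x),\qquad C_\varphi:=\operatorname{conv}\partial^u_{\mathcal D}\varphi(\bar x),\qquad \Xi(\bar x):=N_{\mathcal D}(0)\cup\bigcup_{\varphi\in\Phi}C_\varphi,$$

$$T_{\mathcal D}(\Omega,\bar x):=T(\Omega,\bar x)\cap\mathcal D,\qquad W_{\mathcal D}(\Omega,\bar x):=W(\Omega,\bar x)\cap\mathcal D.$$

**Definition 3.3.** For the partition $(B_1,B_2)$, the *Abadie regularity condition* of [6] is

$$\{0\}\ne\Xi(\bar x)^-\subseteq T_{\mathcal D}(\Omega,\bar x).\tag{ARC}$$

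By the *Zangwill regularity condition* we mean

$$\Xi(\bar x)^-\subseteq\operatorname{cl}W_{\mathcal D}(\Omega,\bar x).\tag{ZRC}$$

**Definition 3.4.** [6] The point $\bar x$ is *generalized alternatively stationary* if there are nonnegative multipliers such that

$$\begin{aligned}0\in C_f&+\sum_{i\in I}\lambda^g_iC_{g_i}+\sum_{j\in J}\big(\mu^h_jC_{h_j}+\lambda^h_jC_{-h_j}\big)\\&+\sum_{i\in\mathcal L}\big(\lambda^G_iC_{-G_i}+\lambda^H_iC_{-H_i}+\mu^G_iC_{G_i}+\mu^H_iC_{H_i}\big)+N_{\mathcal D}(0)\end{aligned}\tag{3}$$

and

$$\begin{cases}\lambda^g_i=0,& i\in I\setminus I(\bar x),\\ \lambda^G_i=\mu^G_i=0,& i\in D,\\ \lambda^H_i=\mu^H_i=0,& i\in A,\\ \mu^G_i=0\ \text{ or }\ \mu^H_i=0,& i\in B.\end{cases}\tag{4}$$

Terms with a zero multiplier are omitted from (3).

**Remark 3.5.** Theorem 3.9 of [6] asserts that a local optimal solution $\bar x$, with $B\neq\emptyset$, is generalized alternatively stationary under the following hypotheses.

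> (H) $\mathcal D\ne\{0\}$, the set $\Omega$ is locally star-shaped at $\bar x$, and Assumption 3.1 holds. For some partition of $B$, Assumption 3.2 and (ARC) hold and $\operatorname{pos}\Xi(\bar x)$ is closed.

Here is the corrected statement.

**Theorem 3.6.** *Let $\bar x$ be a local optimal solution of $(MPEC)$ at which Assumption 3.1 holds. Suppose that, for some partition $(B_1,B_2)$ of $B$, Assumption 3.2 and (ZRC) hold and $\operatorname{pos}\Xi(\bar x)$ is closed. Then*

$$0\in C_f+\operatorname{pos}\Xi(\bar x),\tag{5}$$

*and $\bar x$ is generalized alternatively stationary.*

*Proof.* Since $C_f$ is compact, the nonempty convex set $Z:=C_f+\operatorname{pos}\Xi(\bar x)$ is closed. Let $q$ be its point of least norm. For $z\in Z$ and $0<t\le1$ we have $\|q+t(z-q)\|^2\ge\|q\|^2$. Expanding, dividing by $t$ and letting $t\to0^+$ gives

$$\langle z,q\rangle\ge\|q\|^2\quad\text{for all }z\in Z.\tag{6}$$

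If $y\in\Xi(\bar x)$, then $q+y\in Z$, so $\langle y,q\rangle\ge0$. Thus $-q\in\Xi(\bar x)^-$.

Let $w\in W_{\mathcal D}(\Omega,\bar x)$. The points $\bar x+tw$ are feasible along a sequence $t\to0^+$, so local optimality gives $f^+(\bar x,w)\ge0$. Put $M:=\max_{\eta\in C_f}\|\eta\|$. By Assumption 3.1, and by (6) applied on $C_f\subseteq Z$,

$$0\le f^+(\bar x,w)\le\max_{\eta\in C_f}\big(\langle\eta,w+q\rangle-\langle\eta,q\rangle\big)\le M\|w+q\|-\|q\|^2.$$

By (ZRC), we may let $w\to-q$. Hence $q=0$, which is (5).

To read off the multipliers, group the terms of a nonnegative combination of elements of $\Xi(\bar x)$ according to the convex set they come from. Then (5) becomes

$$0\in C_f+\sum_{\varphi\in\Phi}\alpha_\varphi C_\varphi+N_{\mathcal D}(0),\qquad\alpha_\varphi\ge0.$$

This is (3), with multiplier zero for each function not listed in (2). These zeros give (4); in particular, $\mu^G_i=0$ on $B_1$ and $\mu^H_i=0$ on $B_2$. □

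The printed statement is recovered in the following cases.

**Corollary 3.7.** *Let $\bar x$ be a local optimal solution satisfying (H). It is generalized alternatively stationary if any one of the following holds:*

- *(a) $T_{\mathcal D}(\Omega,\bar x)\subseteq\operatorname{cl}W_{\mathcal D}(\Omega,\bar x)$, as happens when (1) is true;*
- *(b) $W(\Omega,\bar x)\subseteq\mathcal D$, as happens when the data are continuous at $\bar x$;*
- *(c) $\mathcal D\setminus\{0\}$ is open.*

*Proof.* Under (a), (ARC) implies (ZRC), and Theorem 3.6 applies.

Local star-shapedness gives $\Omega-\bar x\subseteq W(\Omega,\bar x)$. Since $W(\Omega,\bar x)$ is a cone, it contains the vectors $v_k$ in the definition of $T(\Omega,\bar x)$. Hence $T(\Omega,\bar x)\subseteq\operatorname{cl}W(\Omega,\bar x)$, an inclusion known from [11], and so (b) implies (a).

Under (c), a sequence in $W(\Omega,\bar x)$ converging to a nonzero vector of $T_{\mathcal D}(\Omega,\bar x)$ eventually lies in $\mathcal D$. As $0\in W_{\mathcal D}(\Omega,\bar x)$, we obtain (a) again. □

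**Remark 3.8.** Theorem 3.6 requires neither star-shapedness nor that $\mathcal D$ and $\Xi(\bar x)^-$ differ from $\{0\}$. It also covers Example 3.11 of [6], in which $\Xi(\bar x)^-=W_{\mathcal D}(\Omega,\bar x)=\mathbb R_+\times\{0\}$.

The next example shows that (H) alone does not suffice, even with smooth constraints and with $\Omega$ and $\mathcal D$ closed and convex.

**Example 3.9.** Take $n=2$, $m=p=l=1$, $\bar x=(0,0)$ and

$$f(x)=\begin{cases}-x_1&\text{if }x_2\le0,\\ 1+|x_1|&\text{if }x_2>0,\end{cases}\qquad g(x)=x_1^2-x_2,\qquad G(x)=x_2,\qquad h=H\equiv0.$$

The function $f$ is lower semicontinuous, because $\{x_2>0\}$ is open and $1+|x_1|\ge-x_1$. Here $I(\bar x)=B=\{1\}$ and $A=D=\emptyset$.

- *Optimality.* The set $\Omega=\{x:x_2\ge x_1^2\}$ is convex, hence locally star-shaped at $\bar x$. Every feasible $x\ne\bar x$ has $x_2>0$, so $f(x)\ge1>0=f(\bar x)$. Thus $\bar x$ is the unique global solution.

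- *Convexificators.* We have $\mathcal D=\mathbb R\times\mathbb R_-$ and $N_{\mathcal D}(0)=\{0\}\times\mathbb R_+$. Since $f^+(\bar x,d)=-d_1$ on $\mathcal D$, Assumption 3.1 holds with $\partial^{us}_{\mathcal D}f(\bar x)=\{(-1,0)\}$. For the constraints we take the gradients:
$$C_g=\{(0,-1)\},\qquad C_{\pm G}=\{(0,\pm1)\},\qquad C_{\pm h}=C_{\pm H}=\{(0,0)\}.$$

- *Regularity.* For either partition of $B$, the set $\Xi(\bar x)$ lies in $\{0\}\times\mathbb R$ and contains $(0,1)$ and $(0,-1)$. So $\operatorname{pos}\Xi(\bar x)=\{0\}\times\mathbb R$ is closed. As $T(\Omega,\bar x)=\mathbb R\times\mathbb R_+$, we get
$$\Xi(\bar x)^-=\mathbb R\times\{0\}=T_{\mathcal D}(\Omega,\bar x).$$
Hence (ARC) holds, and (H) is verified.

- *Failure of stationarity.* Whatever the multipliers, every vector on the right-hand side of (3) has first coordinate $-1$. So $\bar x$ is not generalized alternatively stationary.

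In this example $W(\Omega,\bar x)=\{d:d_2>0\}\cup\{0\}$. The left-hand side of (1) is therefore a line, while the right-hand side is $\{0\}$.

**Remark 3.10.** The convexificators in Example 3.9 are regular, and no other regular choice restores stationarity. Indeed, regularity in the direction $(1,0)\in\mathcal D$ forces every vector on the right-hand side of (3) to have first coordinate at most $-1$.

The choice $H\equiv0$ is not essential either. In $\mathbb R^4$, keep $f,g,h$ and take $G(x)=x_3$, $H(x)=x_4$ and $B_1=\{1\}$, with the analogous singleton convexificators. Then $\Omega$ is star-shaped at $0$, the cone $\operatorname{pos}\Xi(0)=\{0\}\times\mathbb R\times\mathbb R_-\times\mathbb R$ is closed, and

$$\Xi(0)^-=\mathbb R\times\{0\}\times\mathbb R_+\times\{0\}\subseteq T_{\mathcal D}(\Omega,0).$$

The first coordinate again rules out (3).

The same construction gives a partial converse of Theorem 3.6, in the spirit of Gould and Tolle [8]. It concerns the inclusion (5) for a fixed partition, and does not exclude stationarity through another partition.

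**Proposition 3.11.** *Let $\Omega$ be locally star-shaped at $\bar x$ and let $\mathcal D$ be closed. Suppose that, for a given partition, Assumption 3.2 holds and (ZRC) fails. Then $f$ can be replaced, without changing $\mathcal D$, by a lower semicontinuous objective for which $\bar x$ is a global solution, Assumption 3.1 holds and (5) fails.*

*Proof.* Choose a unit vector $v\in\Xi(\bar x)^-$ outside the closed cone $\operatorname{cl}W_{\mathcal D}(\Omega,\bar x)$. By compactness of the unit sphere, there is $\rho\in[0,1)$ such that

$$\sigma(d):=\rho\|d\|-\langle v,d\rangle$$

is nonnegative on $W_{\mathcal D}(\Omega,\bar x)$. Define $\tilde f(\bar x+d):=\sigma(d)$ for $d\in\mathcal D$, and $\tilde f(\bar x+d):=1+|\sigma(d)|$ otherwise.

Since $\mathcal D$ is a closed cone, $\tilde f$ is lower semicontinuous and its continuity directions at $\bar x$ are exactly $\mathcal D$. Since $\Omega-\bar x\subseteq W(\Omega,\bar x)$, we have $\tilde f\ge0=\tilde f(\bar x)$ on $\Omega$. The closed ball $Q$ with centre $-v$ and radius $\rho$ has support function $\sigma$, so it satisfies Assumption 3.1 for $\tilde f$. Finally, $\langle z,v\rangle\le\sigma(v)=\rho-1<0$ for all $z\in Q+\operatorname{pos}\Xi(\bar x)$, so (5) fails. □

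## 4. Sufficient optimality conditions

The sufficiency result, Theorem 4.2 of [6], does not depend on (1). For completeness we prove it by a condensed form of its original argument.

**Definition 4.1.** [6] Let $C_\varphi$ be the convex hull of the given convexificator of $\varphi$. Each implication below is required for all $x\in\mathbb R^n$ and all $\xi\in C_\varphi+N_{\mathcal D}(0)$. At $\bar x$, the function $\varphi$ is

- *$\partial^u_{\mathcal D}$-quasiconvex* if $\varphi(x)\le\varphi(\bar x)$ implies $\langle\xi,x-\bar x\rangle\le0$;
- *$\partial^u_{\mathcal D}$-pseudoconvex* if $\varphi(x)<\varphi(\bar x)$ implies $\langle\xi,x-\bar x\rangle<0$.

For multipliers satisfying (3) and (4), put

$$\mathcal S:=\{i\in A\cup B:\mu^G_i>0\}\cup\{i\in D\cup B:\mu^H_i>0\}.$$

**Theorem 4.2.** [6] *Let $\bar x\in\Omega$ be generalized alternatively stationary with $\mathcal S=\emptyset$. Suppose that $f$ is $\partial^u_{\mathcal D}$-pseudoconvex at $\bar x$ and that the functions in the first line of (2) are $\partial^u_{\mathcal D}$-quasiconvex at $\bar x$. Then $\bar x$ solves $(MPEC)$ globally.*

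*Proof.* By (4) and $\mathcal S=\emptyset$, we have $\mu^G=\mu^H=0$. So (3) gives

$$\xi+\sum_\varphi\alpha_\varphi\zeta_\varphi=0,\qquad\xi\in C_f+N_{\mathcal D}(0),\quad\alpha_\varphi\ge0,\quad\zeta_\varphi\in C_\varphi,$$

where $\varphi$ runs over the first line of (2). Let $x\in\Omega$. Each such $\varphi$ satisfies $\varphi(x)\le0=\varphi(\bar x)$, so $\langle\zeta_\varphi,x-\bar x\rangle\le0$ by quasiconvexity. Hence $\langle\xi,x-\bar x\rangle\ge0$, and pseudoconvexity gives $f(x)\ge f(\bar x)$. □

## 5. Conclusion

A directional convexificator controls the objective only along continuity directions, and optimality controls it only at feasible points. The hypotheses of Theorem 3.9 in [6] allow the cones of continuity directions and of weak feasible directions to meet only at the origin, and the theorem fails as printed. Condition (ZRC) imposes regularity on the intersection of these two cones. Under this condition, with the original compactness and closedness assumptions, generalized alternative stationarity follows from one least-norm point and one estimate.
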